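# Linearly constrained global optimization with a vanishing barrier: sharp conditions for the annealed diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected Stochastic Differential Equation (SDE) with logarithmic barrier of Parpas, Rustem and Pistikopoulos, for a $C^2$ objective on a compact polytope of dimension $d$. The temperature $T(t)$ and the barrier parameter $\mu(t)\ge T(t)$ vary along a single trajectory, with $T(t)\log t\to c$ and $\int_t^{t+1}\mu\to0$ uniformly over the sample space. If the objective is $C^d$, both may follow arbitrary non-anticipating rules. If it is only $C^2$, we require them to be deterministic and eventually nonincreasing. In both cases, when $c$ exceeds Hajek's critical depth, the probability of an optimality gap of at least $\delta$ is at most $t^{-\delta/c+o(1)}$. When $c$ is below that depth the method fails. The smoothness order $d$ is sharp: for $d\ge3$ and $0<\alpha<1$ we construct a $C^{d-1,\alpha}$ objective on which a deterministic barrier parameter tending to zero prevents convergence, however large $c$ is.

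**Keywords** Stochastic global optimization · Simulated annealing · Stochastic differential equations · Barrier methods · Large deviations · Morse–Sard theorem

## 1 Introduction

A barrier method solves a constrained problem only in the limit where the barrier is removed. In global optimization this limit interacts with a second one, the removal of the noise that lets the method leave local minima. We study this interaction for the problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1.1}
$$

where $f\in C^2(\mathbb R^n)$ and $A\in\mathbb R^{m\times n}$ has full row rank. Put $\mathcal F=\{Ax=b\}$, $\mathcal F_+=\mathcal F\cap\{x\ge0\}$ and $\mathcal F_{++}=\mathcal F\cap\{x>0\}$. We assume throughout that $\mathcal F_+$ is compact, that $\mathcal F_{++}\ne\emptyset$, and that $d=n-m\ge1$. The optimal value is $f^*$.

Without constraints, the classical method follows the diffusion

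$$
dX(t)=-\nabla f(X(t))\,dt+\sqrt{2T(t)}\,dB(t),\qquad T(t)=\frac{c}{\log(2+t)}.
$$

Convergence for large $c$ was proved in [4, 14]. The role of the well depths was identified by Hajek [15] for finite state spaces, and in [10, 16, 20] for diffusions. Tail estimates of order $t^{-\delta/c+o(1)}$ appear, under further hypotheses, in [19, 27].

For (1.1), Parpas, Rustem and Pistikopoulos [23] introduced the equation

$$
dX(t)=P\big[-\nabla f(X(t))+\mu X(t)^{-1}\big]dt+\sqrt{2T(t)}\,P\,dB(t), \tag{1.2}
$$

where $P=I-A^T(AA^T)^{-1}A$ and $X^{-1}=(1/X_i)_i$. Their convergence theorem concerns a fixed $\mu$ and a sufficiently large $c$. Its limit is supported on the minimizers of $f-\mu\sum_i\ln x_i$, so a further limit $\mu\to0$ is needed to solve (1.1).

Later work on constrained diffusions includes [22], reflected dynamics at a fixed temperature [24], and the Dikin–Langevin diffusion [5], whose annealed version is studied numerically. Annealing with a time-dependent energy is treated in [6, 12], where the energy is a prescribed function of time with restricted variation. Gradient errors are treated in [13, 18]. We know of no earlier result that says which barrier rules make one trajectory of (1.2) solve (1.1).

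The answer involves the following constant. The *depth* $\operatorname{dep}(x)$ of $x\in\mathcal F_+$ is the infimum of the numbers $h$ such that a continuous path in $\mathcal F_+\cap\{f\le f(x)+h\}$ joins $x$ to a point with a smaller value of $f$. Global minimizers have infinite depth. The *critical depth* is

$$
D=\sup\{\operatorname{dep}(x): f(x)>f^*\},\qquad \sup\emptyset=0 .
$$

Our main result is Theorem 4.3. Let $\mu(t)\ge T(t)$, and suppose that $T(t)\log t\to c$ and $\int_t^{t+1}\mu\to0$, uniformly over the sample space. If $f\in C^d$, then

$$
\mathbb P\big(f(X(t))\ge f^*+\delta\big)\le t^{-\delta/c+o(1)}\quad\text{for } c>D,
$$

and the method fails for $c<D$. The barrier parameter may jump, increase, decay arbitrarily slowly, and depend on the whole past of the trajectory. The Karush–Kuhn–Tucker (KKT) points may be degenerate and infinite in number. For $f\in C^2$ the same conclusions hold if the schedule is deterministic and eventually nonincreasing.

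Two further results show that the hypotheses are needed. For deterministic schedules, the condition on $\mu$ is necessary when the global minimizer is unique and is not the analytic center (Corollary 4.4). For $d\ge3$, the class $C^d$ cannot be replaced by $C^{d-1,\alpha}$ with $\alpha<1$ (Theorem 5.1). In particular, under the $C^2$ assumption of [23], the condition $\mu(t)\to0$ does not suffice in dimension three or more.

In Sect. 2 we prove feasibility and large deviation bounds that are uniform over barrier rules. In Sect. 3 we prove a Sard theorem for the KKT set. Convergence is established in Sect. 4, by one argument for smooth objectives and another for monotone schedules. Sect. 5 contains the counterexample.

## 2 Projected SDE

From now on $\nabla$ is the gradient along $\mathcal F$, so $P\nabla f$ is written $\nabla f$. We let $L$ be its Lipschitz constant on $\mathcal F_+$. Topological notions are relative to $\mathcal F_+$, and filtrations satisfy the usual conditions.

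A *schedule* is a pair $(T,\mu)$ of progressively measurable processes with $0<T\le\mu$, such that $\mu$ and $1/T$ are bounded by constants on bounded time intervals. We consider (1.2) with $\mu=\mu(t)$ and $X(0)\in\mathcal F_{++}$. The reason for requiring $\mu\ge T$ is that the distance to a facet behaves like a Bessel process of dimension $1+\mu/T$. Our asymptotic assumptions are the following, with both limits uniform over the sample space.

**A1.** $T(t)\log t\to c\in(0,\infty)$.

**A2.** $\int_t^{t+1}\mu(s)\,ds\to0$.

Let $x^c$ be the analytic center, that is, the maximizer of $\sum_i\ln x_i$ on $\mathcal F_{++}$. Since $P(x^c)^{-1}=0$, we have $\sum_ix_i/x_i^c=n$ on $\mathcal F$. Hence

$$
\psi(x):=\sum_i\frac{x_i^c}{x_i}-n=\sum_i\frac{(x_i-x_i^c)^2}{x_ix_i^c}\ge0 .
$$

By Itô's formula,

$$
\tfrac12\,d|X-x^c|^2=\big[-\langle X-x^c,\nabla f(X)\rangle-\mu\psi(X)+T\operatorname{tr}P\big]dt+\sqrt{2T}\langle X-x^c,dB\rangle. \tag{2.1}
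$$

**Proposition 2.1** *For every schedule, (1.2) has a unique solution, and it stays in $\mathcal F_{++}$ for all time. The same holds if a bounded progressively measurable drift with values in $\ker A$ is added.*

*Proof* The coefficients are locally Lipschitz on $\mathcal F_{++}$ and tangent to $\mathcal F$. So a unique solution exists up to the time $\zeta$ at which it leaves all compact subsets of $\mathcal F_{++}$. On $\{\zeta<\infty\}$, (2.1) gives $\int_0^\zeta\mu\psi(X)\,dt<\infty$. The drift is therefore integrable, $X$ has a limit at $\zeta$, and the set $I$ of zero coordinates of this limit is nonempty.

Fix a possible value of $I$, a point $z\in\mathcal F$ with $z_i=0$ for $i\in I$, and an integer $C$. Stop the process at time $C$, or when a coordinate outside $I$ is at most $1/C$. Let $Q$ be the orthogonal projection onto the span of $\{Pe_i:i\in I\}$, let $k\ge1$ be its rank, and put $R=|Q(X-z)|$. Since $\langle Q(X-z),Pe_i\rangle=X_i$ for $i\in I$,

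$$
dR=\Big[\frac{|I|\mu+(k-1)T}{R}+v\Big]dt+\sqrt{2T}\,dB',
$$

where $v$ is bounded and $B'$ is a scalar Brownian motion. The drift of $\ln R+\lambda R$ is

$$
\frac{|I|\mu+(k-2)T}{R^2}+\frac{v+\lambda(|I|\mu+(k-1)T)}{R}+\lambda v .
$$

The first term is nonnegative because $\mu\ge T$. The second is nonnegative for a large constant $\lambda$. Thus $\ln R+\lambda R+\lambda\|v\|_\infty t$ is a local submartingale bounded above, and it cannot tend to $-\infty$. A union over $I$ and $C$ gives $\zeta=\infty$. □

It is convenient to isolate the behavior of the process on a late time window.

A *$(\beta,\varepsilon)$-run* is a solution of (1.2), with a possibly random initial point, whose schedule satisfies

$$
|\beta T(t)-1|\le\varepsilon,\qquad \int_t^{t+1}\mu(s)\,ds\le\varepsilon\qquad\text{for all }t\ge0 .
$$

It is *monotone* if $T$ and $\mu$ are deterministic and nonincreasing and $\mu(0)\le\varepsilon$. A statement holds *for fine runs* if it holds for all runs with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on problem (1.1) and on the quantities fixed in the statement. Note that $\beta\ge(1-\varepsilon)/\varepsilon$.

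If a run is restarted at a bounded stopping time, and conditioned on an event of positive probability prior to that time, it is again a $(\beta,\varepsilon)$-run. Monotonicity is preserved when the time is deterministic. Estimates for runs therefore also hold conditionally on the past, and we use them in this way without further comment.

Define the normal cone, the KKT residual and the KKT set by

$$
\mathcal N(x)=\Big\{-\sum_{i:\,x_i=0}\lambda_iPe_i:\lambda_i\ge0\Big\},\qquad \sigma(x)=\min_{\nu\in\mathcal N(x)}|\nabla f(x)+\nu|,\qquad K=\{\sigma=0\}.
$$

The function $\sigma$ is bounded and lower semicontinuous, so $K$ is compact.

We use the following facts about normal reflection in a convex polytope. Let $x\in\mathcal F_+$, and let $w$ be a continuous path in $\ker A$ with $w(0)=0$. There is a unique continuous path $y=\Gamma(x,w)$ in $\mathcal F_+$ such that

$$
dy=-\nabla f(y)\,dt+dw-d\ell,\qquad y(0)=x,
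$$

where $\ell$ has bounded variation and $d\ell\in\mathcal N(y)$. On bounded intervals, $\Gamma$ is Lipschitz for the supremum norm $\|\cdot\|$. For zero drift this is in [7, 25], and a Lipschitz drift is added by Picard iteration. If $\dot w\in L^2$, then $\dot y\in L^2$ [3].

For a path $y:[0,S]\to\mathcal F_+$, let $J(y)$ be the minimum of $\frac14\int|\dot w|^2$ over all $w$ with $\Gamma(y(0),w)=y$. The sublevel sets of $J$ are compact, by continuity of $\Gamma$. An absolutely continuous feasible path satisfies $\dot y\perp\mathcal N(y)$ almost everywhere. Minimizing $|\dot y+\nabla f(y)+\nu|^2$ over $\nu\in\mathcal N(y)$ thus gives

$$
J(y)=\frac14\int_0^S\big(|\dot y|^2+\sigma(y)^2\big)dt+\frac{f(y(S))-f(y(0))}2 . \tag{2.2}
$$

**Lemma 2.2** *Fix $S,\eta>0$.*

*(i) Let $\mathcal G$ be a closed set of feasible paths on $[0,S]$ on which $J\ge a$. For fine runs, $\mathbb P(X\in\mathcal G)\le e^{-\beta(a-\eta)}$.*

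*(ii) For $r>0$ there is $r'=r'(r,S)>0$ with the following property. If $J(y)<\infty$, then fine runs with $|X(0)-y(0)|\le r'$ satisfy $\mathbb P(\|X-y\|<r)\ge e^{-\beta(J(y)+\eta)}$.*

*Proof* Let $M(t)=\int_0^t\sqrt{2T}P\,dB$ and $Y=\Gamma(X(0),M)$. We have $\langle X-Y,d\ell\rangle\le0$ and

$$
\langle X-Y,X^{-1}\rangle=n-\sum_iY_i/X_i\le n .
$$

Hence $\frac12d|X-Y|^2\le(L|X-Y|^2+n\mu)\,dt$. Gronwall's inequality and the Lipschitz property of $\Gamma$ give, for all $x$ and $w$,

$$
\|X-\Gamma(x,w)\|\le C_S\big(|X(0)-x|+\|M-w\|+\sqrt\varepsilon\big). \tag{2.3}
$$

By a time change, $M(t)=\sqrt{2/\beta}\,\hat B(\int_0^t\beta T)$, where $\hat B$ is a standard Brownian motion in $\ker A$. On $[0,S]$ the clock differs from $t$ by at most $\varepsilon S$.

Apply Schilder's theorem [11] to $\sqrt{2/\beta}\hat B$ on $[0,2S]$. Its rate function is $\frac14\int|\dot w|^2$, whose sublevel sets are equicontinuous. So the change of clock has a vanishing effect on paths in any one sublevel set. Consequently, for fixed $a'\ge0$ and $r_1>0$, the path $M$ lies within $r_1$ of $\{\frac14\int|\dot w|^2\le a'\}$ except with probability $e^{-\beta(a'-\eta/2)}$. Also, $M$ lies within $r_1$ of a given $w$ with probability at least $\exp(-\beta(\frac14\int|\dot w|^2+\eta))$.

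Part (ii) follows from (2.3). For (i), we may assume $a>\eta$. Take $a'=a-\eta/2$, and use that the compact set $\{J\le a'\}$ has positive distance from $\mathcal G$. □

## 3 Constrained Sard's theorem

Lemma 2.2 describes the process over bounded times. To pass to exponentially long times we need information on the set $K$, near which it spends its time.

Let $V(x,y)$ be the infimum of $J$ over feasible paths of any duration from $x$ to $y$. This is the quasi-potential of Freidlin and Wentzell [11]. Let $\Delta(x,y)$ be the corresponding infimum of the first term in (2.2). Then $\Delta$ is a symmetric pseudo-distance, and $V(x,y)=\Delta(x,y)+\frac12(f(y)-f(x))$. Since $V\ge0$, it follows that

$$
f(y)-f(x)\le V(x,y)\le2\Delta(x,y),\qquad H(x,y):=f(x)+V(x,y)=H(y,x). \tag{3.1}
$$

Traversing a feasible curve from $x$ to $y$ at a suitable constant speed gives

$$
\Delta(x,y)\le\tfrac12\,(\text{length of the curve})\cdot(\text{supremum of }\sigma\text{ on the curve}). \tag{3.2}
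$$

In particular $\Delta$, $V$ and $H$ are Lipschitz. For sets, $V(E,F)$ denotes the infimum over $E\times F$.

**Lemma 3.1**

*(i) For $r>0$ and $a\in\mathbb R$ there is an integer $S$ such that $J(y)\ge a$ whenever $\operatorname{dist}(y(k),K)\ge r$ for $k=1,\dots,S$.*

*(ii) Let $K$ be the disjoint union of compact sets $K_+$ and $K_-$. If a connected set $G\subset\{f<u\}$ meets both, then $\min_{K_+\times K_-}H<u$.*

*(iii) Fix $r,\eta>0$ and nonempty closed sets $E,F$. Let $\tau$ be the first integer $k\ge1$ with $\operatorname{dist}(X(k),K)\le r$. Fine runs with $X(0)\in E$ satisfy*

$$
\mathbb P(X\text{ meets }F\text{ during }[0,\tau])\le e^{-\beta(V(E,F)-\eta)} .
$$

*Proof* (i) On each interval $[k,k+1]$ with $1\le k<S$, the path either moves by $r/2$ or stays at distance at least $r/2$ from $K$. In the second case $\sigma$ is bounded away from zero along it. So each interval adds a fixed positive amount to the integral in (2.2).

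(ii) For any $p$, the path $\Gamma(p,0)$ has zero action. By (i) it comes arbitrarily close to $K$, so $V(p,K)=0$. The closed sets $\{V(\cdot,K_\pm)=0\}$ therefore cover $G$, and both meet $G$. By connectedness there are $p\in G$ and $x_\pm\in K_\pm$ with $V(p,x_\pm)=0$. Then

$$
H(x_+,x_-)\le H(x_+,p)+V(p,x_-)=f(p)<u .
$$

(iii) Take $S$ from (i) with $a=V(E,F)$. Apply Lemma 2.2(i) to the event $\{\tau>S\}$ and to the event that $X$ meets $F$ during $[0,S]$. □

For $h>0$ let $W_h=\{x:\operatorname{dep}(x)\ge h\}$. Its points are local minimizers, so $W_h\subset K$.

**Lemma 3.2** *The functions $f$ and $\operatorname{dep}$ take finitely many values on $W_h$. On each component $G$ of $\{f<u\}$, the function $f$ attains its minimum at some point $z$, and $\operatorname{dep}(z)\ge u-f(z)$.*

*Proof* Choose $r$ so that $f$ oscillates by less than $h$ on segments of length $r$. Two points of $W_h$ within distance $r$ have the same value, since otherwise the higher one would have depth less than $h$. Adjoining the segment to an escape path shows that they also have the same depth. The first claim follows because $\mathcal F_+$ is bounded.

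The set $G$ is open and path connected, and $f=u$ on its boundary. This gives the second claim. □

The next result is the only place where $C^d$ smoothness is used. Its proof follows Morse [21]. Fathi, Figalli and Rifford [8] used Morse's method in a similar way for the Mather quotient on manifolds. Here we must also handle faces and vanishing multipliers.

**Lemma 3.3** (Morse) *Let $O\subset\mathbb R^k$ be open, $Z\subset O$, and $l\ge0$ an integer. Then $Z$ is a countable union of sets $\chi(Z')$, where $\chi:O'\to O$ is $C^1$, $O'\subset\mathbb R^{k'}$ is open, $k'\le k$ and $Z'\subset O'$, with the following property. Every $G\in C^l(O)$ that vanishes on $Z$ satisfies*

$$
G(\chi(\xi'))=o(|\xi'-\xi|^l)\quad\text{as }\xi'\to\xi,\qquad\text{for each }\xi\in Z' .
$$

*Proof* See the Appendix. □

**Proposition 3.4** *Let $f\in C^d$, and let $g:K\to\mathbb R$ satisfy $|g(x)-g(y)|\le C\Delta(x,y)$. Then $g(K)$ has Lebesgue measure zero.*

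*Proof* Let $x\in K$ have active set $I=\{i:x_i=0\}$. By Carathéodory's theorem for cones, $\nabla f(x)=\sum_{i\in I'}\lambda_iPe_i$, where $I'\subset I$, the $\lambda_i$ are positive, and the vectors $Pe_i$, $i\in I'$, are independent. There are finitely many pairs $(I,I')$. It suffices to treat the set $Z$ of points that admit one given pair.

Let $O$ be the set of feasible points with active set exactly $I$. It is open in an affine space of dimension at most $d$. For $y\in O$ write

$$
\nabla f(y)=\sum_{i\in I'}\lambda_i(y)Pe_i+G(y),\qquad G(y)\perp Pe_i\quad(i\in I').
$$

Then $G\in C^{d-1}(O)$ vanishes on $Z$. On a neighborhood of $Z$ in $O$ the $\lambda_i(y)$ are positive, so $\sigma\le|G|$ there.

Apply Lemma 3.3 with $l=d-1$, and consider one piece $\chi(Z')$. We may assume that $Z'$ is bounded. Applying (3.2) to the image under $\chi$ of the segment $[\xi,\xi']$ gives, for each $\xi\in Z'$,

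$$
|g(\chi(\xi'))-g(\chi(\xi))|=o(|\xi'-\xi|^d)\qquad\text{as }\xi'\to\xi\text{ in }Z' .
$$

Fix $\eta>0$. Let $Z'_j$ be the set of $\xi\in Z'$ for which the left side is at most $\eta|\xi'-\xi|^d$ whenever $\xi'\in Z'$ and $|\xi'-\xi|\le1/j$. Cover $Z'$ by at most $C'j^d$ sets of diameter $1/j$. This shows that $g(\chi(Z'_j))$ has outer measure at most $C'\eta$. The sets $Z'_j$ increase to $Z'$, so the same bound holds for $g(\chi(Z'))$. Let $\eta\to0$. □

## 4 Convergence of the method

The analysis rests on two estimates. The first limits the time spent above the starting level. The second says that shallow wells cannot hold the process.

**Proposition 4.1** *Assume $f\in C^d$, or else consider monotone runs only. Fix $h,\eta,r>0$. Fine runs have the following properties.*

*(a) For all $a,u$ with $f(X(0))\le a$ almost surely,*

$$
\sum_{0\le k\le e^{\beta h}}\mathbb P\Big(\max_{[k,k+1]}f(X)\ge u\Big)\le e^{\beta(h+a-u+\eta)} .
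$$

*(b) With probability at least $1-e^{-\beta^2}$, there is an integer $0\le k\le e^{\beta(h+\eta)}$ with $\operatorname{dist}(X(k),W_h)<r$.*

We make two reductions. Part (a) is trivial unless $f^*\le a<u\le\max f$. By rounding to a finite grid, it suffices to prove it for fixed $a$ and $u$.

For (b), it suffices to prove for every $\eta$ the weaker statement

(b′) *the event in (b) has probability at least $e^{-\beta\eta}$.*

Indeed, $[0,e^{\beta(h+3\eta)}]$ contains at least $\frac12e^{2\beta\eta}$ consecutive trials. All of them fail with probability at most $\exp(-\frac12e^{\beta\eta})\le e^{-\beta^2}$.

### 4.1 First argument: smooth objectives

An adapted schedule need not give a Markov process, so there is no invariant measure to compare with. We use instead the fact that crossings between two sets alternate in direction.

*Proof of Proposition 4.1 for $f\in C^d$.* Suppose that (a) or (b′) fails along a sequence of runs with $\varepsilon\to0$. In the second case put $a=\max f$. Define

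$$
q=1-e^{-\beta h},\qquad \mathfrak m(E)=\sum_{k\ge0}q^k\,\mathbb P(X(k)\in E).
$$

The total mass of $\mathfrak m$ is $e^{\beta h}$. Pass to a subsequence along which $\beta^{-1}\log\mathfrak m(O)$ converges in $[-\infty,h]$ for every $O$ in a countable base of open sets. Let $\rho(x)$ be the infimum of these limits over $O\ni x$. Then $\rho\le h$ and $\rho$ is upper semicontinuous. For every neighborhood $O$ of $x$ and every closed set $E$,

$$
\liminf\beta^{-1}\log\mathfrak m(O)\ge\rho(x),\qquad \limsup\beta^{-1}\log\mathfrak m(E)\le\max_E\rho . \tag{4.1}
$$

Put $g=\rho+f$. Let $U$ be the closed $s$-neighborhood of $K$, where $s>0$ is small. Constants $C$ below do not depend on $s$.

*Step 1: $\max_K\rho=h$.* By Lemmas 3.1(i) and 2.2(i), there is $S$ such that, for each $k$, one of $X(k+1),\dots,X(k+S)$ lies in $U$ with probability at least $\frac12$. Hence $\frac12e^{\beta h}\le Sq^{-S}\mathfrak m(U)$, and so $\max_U\rho=h$. Let $s\to0$.

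*Step 2: $g$ is continuous on $K$, and $g(K)$ has measure zero.* Let $x,y\in K$. A nearly optimal path from $x$ to $y$ can be given an integer duration at no cost, by resting at $y$. Lemma 2.2(ii) and (4.1) then give $\rho(y)\ge\rho(x)-V(x,y)$. So $\rho$ is finite on $K$, and by (3.1),

$$
g(x)-g(y)\le V(y,x)\le2\Delta(x,y).
$$

Proposition 3.4 now applies.

*Step 3: the balance of crossings.* Take $\theta\notin g(K)$ with $\theta<\max_Kg$. The sets $K_+=K\cap\{g>\theta\}$ and $K_-=K\cap\{g<\theta\}$ are compact. We claim that

$$
\theta\le h+a,\qquad\text{and}\qquad \theta\le H_*:=\min_{K_+\times K_-}H\quad\text{if }K_-\ne\emptyset . \tag{4.2}
$$

For small $s$, the set $U$ is the disjoint union of the closed $s$-neighborhoods $U_\pm$ of $K_\pm$. Let $\zeta$ be an independent integer time with $\mathbb P(\zeta\ge k)=q^k$. List the visits of $X(0),\dots,X(\zeta)$ to $U$. Let $N_{+-}$ count the consecutive pairs of visits with the first in $U_+$ and the second in $U_-$, and define $N_{-+}$ likewise. Then

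$$
N_{+-}-N_{-+}=\mathbf 1\{\text{first visit is in }U_+\}-\mathbf 1\{\text{last visit is in }U_+\}.
$$

The last visit is in $U_+$ if $X(\zeta)\in U_+$, an event of probability $e^{-\beta h}\mathfrak m(U_+)$. Therefore

$$
\mathbb EN_{+-}-\mathbb EN_{-+}+e^{-\beta h}\mathfrak m(U_+)\le\mathbb P(\text{first visit is in }U_+). \tag{4.3}
$$

Suppose that $K_-\neq\emptyset$, and let $(x,y)\in K_+\times K_-$ attain $H_*$. An interval $[k,k+S]\subset[0,\zeta]$ with $X(k)\in U_+$ and $X(k+S)\in U_-$ contains a pair counted by $N_{+-}$. Each pair lies in at most $S$ such intervals. Using a nearly optimal path from $x$ to $y$ as in Step 2, we get

$$
\liminf\beta^{-1}\log\mathbb EN_{+-}\ge\rho(x)-V(x,y)=g(x)-H_*>\theta-H_* .
$$

For the opposite direction, write $U_-$ as a finite union of closed sets $E$ of diameter at most $s$. Lemma 3.1(iii) gives

$$
\mathbb EN_{-+}\le\sum_E\mathfrak m(E)\,e^{-\beta(V(E,U_+)-o(1))}.
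$$

The exponential rate of this sum is at most $\max_{U_-}[\rho-V(\cdot,K_+)]+Cs$. As $s\to0$, this tends to

$$
\max_{K_-}\,[\rho-V(\cdot,K_+)]\le\max_{K_-}g-H_*<\theta-H_*,
$$

where we used the symmetry of $H$. So for small $s$, eventually along the sequence,

$$
\mathbb EN_{+-}-\mathbb EN_{-+}\ge\tfrac12e^{\beta(\theta-H_*)}.
$$

The right side of (4.3) is at most one, and hence $\theta\le H_*$.

Whether or not $K_-$ is empty, the difference of expectations in (4.3) is eventually nonnegative. By (4.1), the term $e^{-\beta h}\mathfrak m(U_+)$ has rate at least $\theta-\min_{K_+}f-h$. By Lemma 3.1(iii) and (3.1), the right side has rate at most $a-\min_{K_+}f+Cs$. Letting $s\to0$ gives $\theta\le h+a$. This proves (4.2).

*Step 4: proof of (a).* By Step 2, $\theta$ may be taken arbitrarily close to $\max_Kg$. Thus $\max_Kg\le h+a$.

Let $\mathcal A_k=\{\max_{[k,k+1]}f(X)\ge u\}$, and take $S$ from Lemma 3.1(i) with radius $s$ and action bound $u-a$. For $k<S$, Lemma 2.2(i) and (3.1) give $\mathbb P(\mathcal A_k)\le e^{\beta(a-u+o(1))}$. For $k\ge S$, the same bound holds for the event that $X(k-S+1),\dots,X(k)$ all avoid $U$. On the rest of $\mathcal A_k$, the process is in $U$ at one of these times and reaches level $u$ within the next $S$ time units.

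Cover $U$ by finitely many closed subsets $E$ of diameter at most $s$. Then

$$
\sum_kq^k\,\mathbb P(\mathcal A_k)\le e^{\beta(h+a-u+o(1))}+S\sum_E\mathfrak m(E)\,e^{\beta(\max_Ef-u+o(1))}.
$$

The last sum has rate at most $\max_Ug-u+Cs$, which is below $h+a-u+\eta/2$ for small $s$. Since $q^k\ge\frac14$ for $k\le e^{\beta h}$, (a) holds eventually along the sequence.

*Step 5: proof of (b′).* Take $y\in K$ with $\rho(y)=h$. Suppose that $\operatorname{dep}(y)<h$, and choose $u'$ with

$$
f(y)+\operatorname{dep}(y)<u'<f(y)+h .
$$

By Lemma 3.2, the component of $\{f<u'\}$ containing $y$ contains a point $z\in K$ with $f(z)<f(y)$. Then $g(y)=h+f(y)$ exceeds both $u'$ and $g(z)$. Choose $\theta\notin g(K)$ between $\max(u',g(z))$ and $g(y)$. Lemma 3.1(ii) gives $H_*<u'<\theta$, contrary to (4.2). Hence $y\in W_h$.

By (4.1), the open $r$-neighborhood $O$ of $W_h$ has $\mathfrak m(O)\ge e^{\beta(h-o(1))}$. If (b′) failed, we would have

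$$
\mathfrak m(O)\le e^{\beta h}\big(e^{-\beta\eta}+\exp(-e^{\beta\eta})\big),
$$

a contradiction. □

### 4.2 Second argument: monotone schedules

Here $f$ is only $C^2$. We combine a family of norms that is monotone in time with a path estimate in the manner of [16]. We pass from averaged to pointwise bounds by Wang's Harnack inequality [26], proved by the coupling method of [1].

*Proof of Proposition 4.1 for monotone runs.* It suffices to consider deterministic starting points $x$, with bounds uniform in $x$. Normalize $f^*=0$, and let $dx$ be Lebesgue measure on $\mathcal F_+$, scaled to have mass one. Put

$$
\phi(x)=C_0-\sum_i\ln x_i\ge0,\qquad w_s=f+\mu(s)\phi,\qquad \pi_s(dx)=e^{-w_s(x)/T(s)}dx .
$$

*Step 1: two averaged bounds.* For every open set $O$,

$$
\int\mathbb P_x(X(t)\in O)\,\pi_0(dx)\le\exp\big(-\inf_Of/T(0)\big). \tag{4.4}
$$

Next, let $Z$ be closed, and suppose that

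$$
T(s)\int|\nabla g|^2d\pi_s\ge\Lambda\int g^2d\pi_s\qquad\text{for all }s\text{ and all }g\in C_c^\infty(\mathcal F_{++}\setminus Z). \tag{4.5}
$$

Then, for $t\ge1$,

$$
\int\mathbb P_x(X\text{ avoids }Z\text{ during }[1,t])^2\,\pi_0(dx)\le e^{-\Lambda(t-1)} . \tag{4.6}
$$

To prove these, let $p\in\{1,2\}$ and $p(s)=pT(0)/T(s)$, and define

$$
\|g\|_s=\|g\|_{L^{p(s)}(\pi_s)}=\big\|g\,e^{-w_s/(pT(0))}\big\|_{L^{p(s)}(dx)} .
$$

This is nondecreasing in $s$, because $w_s$ is nonincreasing, $p(s)$ is nondecreasing, and $dx$ has mass one.

Freeze the parameters at time $s$, and kill the diffusion on leaving a relatively compact open subset of $\mathcal F_{++}$. The resulting semigroup is sub-Markovian and symmetric with respect to $\pi_s$. It therefore contracts $\|\cdot\|_s$.

If we also kill on $Z$, then by (4.5) the $L^2(\pi_s)$ operator norm after time $\tau$ is at most $e^{-\Lambda\tau}$. When $p=2$ we have $2\le p(s)\le4$ for fine runs. Interpolation with $L^\infty$ then bounds the operator norm for $\|\cdot\|_s$ by $e^{-\Lambda\tau/2}$.

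For a step schedule, compose these bounds backwards in time. Taking $p=1$ with final function $\mathbf 1_O$ gives (4.4) for the killed process. Taking $p=2$ with final function $1$ gives (4.6) for it.

A monotone schedule is the almost everywhere limit of the step schedules obtained by sampling it. Up to the exit from a compact set, the solutions converge uniformly in probability. The events in (4.4) and (4.6), intersected with survival, are open sets of paths, so Fatou's lemma preserves both bounds. Finally, exhaust $\mathcal F_{++}$ and use Proposition 2.1.

*Step 2: a Harnack inequality.* Let $\mathcal A$ be an event that depends on the path after time $1$. For $x,x'\in\mathcal F_{++}$ and $0<\alpha<1$,

$$
\mathbb P_x(\mathcal A)\le\mathbb P_{x'}(\mathcal A)^{1-\alpha}\exp\big(C\beta|x-x'|^2/\alpha\big). \tag{4.7}
$$

Indeed, run $X$ from $x$ and $X'$ from $x'$ with the same noise. Until they meet, give $X'$ an extra drift of size $e^L|x-x'|$ directed towards $X$. Since $\langle X-X',X^{-1}-X'^{-1}\rangle\le0$,

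$$
\frac{d}{dt}|X-X'|\le L|X-X'|-e^L|x-x'| .
$$

So they meet by time $1$, and they coincide afterwards. Girsanov's theorem removes the extra drift by means of a martingale with quadratic variation at most $C\beta|x-x'|^2$. Hölder's inequality with exponents $1/(1-\alpha)$ and $1/\alpha$ gives (4.7).

*Step 3: proof of (a).* Fix a closed ball $Q\subset\mathcal F_{++}$ and a small $\alpha>0$. The set $x+\alpha(Q-x)$ has measure $\alpha^d|Q|$. On it, $f\le f(x)+C\alpha$ and $\phi\le C_\alpha$, uniformly in $x$.

Let $v\in[0,\max f]$ and $k\ge1$. By (4.4) with $O=\{f>v-\alpha\}$, for fine runs this set contains a point $x'$ with

$$
\mathbb P_{x'}(f(X(k))\ge v)\le e^{\beta(f(x)-v+C\alpha)} .
$$

By (4.7), the same bound holds for $\mathbb P_x$, with a larger $C$ that does not depend on $\alpha$. For $k=0$ it is trivial.

Now split the range of $f(X(k))$ into finitely many intervals $[v,v+\alpha]$. From such an interval, Lemma 2.2(i) bounds the probability of reaching level $u$ within unit time by $e^{\beta(v-u+2\alpha)}$. Thus every term of the sum in (a) is at most $e^{\beta(a-u+C\alpha)}$, and (a) follows.

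*Step 4: proof of (b′).* Let $Z=\{\operatorname{dist}(\cdot,W_h)\le r'\}$, where $r'$ is small compared with $r$. Cover $\mathcal F_+$ by finitely many open convex cells of diameter at most $r'$, on each of which $f$ oscillates by at most $\eta$.

Take a cell $E$ and a point $x\in E$. By Lemma 3.2, the component of $\{f<f(x)+h\}$ containing $x$ meets $W_h$. So there is a chain of overlapping cells from $E$ to a cell contained in $Z$, on which

$$
f\le\inf_Ef+h+2\eta .
$$

Fix $s$, and let $\omega=e^{-\mu(s)\phi/T(s)}dx$. This measure is log-concave and has mass at most one. Every nonempty overlap of two cells contains a fixed closed ball in $\mathcal F_{++}$, and $\mu(s)/T(s)\le2\varepsilon\beta$. Hence every overlap has mass at least $e^{-\beta\eta}$ for fine runs.

For a log-concave weight on a bounded convex set $E'$, the Poincaré inequality of [9] states that

$$
\int_{E'}(g-g_{E'})^2d\omega\le\frac{(\operatorname{diam}E')^2}{\pi^2}\int_{E'}|\nabla g|^2d\omega,
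$$

where $g_{E'}$ is the $\omega$-mean on $E'$. For overlapping cells it gives

$$
(g_{E'}-g_{E''})^2\le Ce^{\beta\eta}\int_{E'\cup E''}|\nabla g|^2d\omega .
$$

If $g$ vanishes on $Z$, its mean on the last cell of the chain is zero. Summing along the chain,

$$
\int_Eg^2d\omega\le C'e^{\beta\eta}\int_{\text{chain}}|\nabla g|^2d\omega .
$$

Multiply by $\exp(-\inf_Ef/T(s))$ and sum over $E$. This proves (4.5) with $\Lambda=e^{-\beta(h+4\eta)}$.

Take $t=e^{\beta(h+5\eta)}$. By (4.6), from some $x'\in Q$ the probability of avoiding $Z$ during $[1,t]$ is at most $e^{C\beta-\Lambda(t-1)/2}$. By (4.7) with $\alpha=\frac12$, this probability is at most $\frac12$ from every starting point.

When the process hits $Z$, it is within $2r'$ of some $y\in W_h\subset K$, and $\Gamma(y,0)$ is constant. By (2.3), with probability at least $\frac12$ it is within distance less than $r$ of $y$ at the next integer time. Since $\eta$ is arbitrary, (b′) follows. □

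### 4.3 The main result

Proposition 4.1(a) is an average over time, and an adaptive rule might concentrate its failures at particular instants. The next result excludes this. The idea is that a process found in a deep well stays there long enough to be detected by the average.

**Proposition 4.2** *Under the hypothesis of Proposition 4.1, fix $h,\eta>0$. Fine runs with $f(X(0))\le a$ satisfy*

$$
\mathbb P(f(X(s))\ge u)\le e^{\beta(a-u+\eta)}\qquad\text{for all }u\text{ and all }0\le s\le e^{\beta h}.
$$

*Proof* As before, assume $f^*\le a<u\le\max f$. Let $R(h,\alpha)$ be the statement that, for every $\eta>0$, the conclusion holds with $\alpha+\eta$ in place of $\eta$. Proposition 4.1(a) gives $R(h,h)$. We prove the following implication:

$$
\text{if }\ 0<h'<\min(h'',\bar h),\quad W_{h'}=W_{\bar h},\quad h\ge\bar h,\quad\text{then}\quad R(h'',\alpha)\Rightarrow R(h,\alpha+h-\bar h). \tag{4.8}
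$$

Let $\eta$ be small and $e^{\beta h''}<s\le e^{\beta h}$. Choose $r$ so that $f$ oscillates by at most $\eta$ on segments of length $r$. For each $v$ in the finite set $f(W_{\bar h})$, let $O_v$ be the open $r$-neighborhood of $W_{\bar h}\cap\{f=v\}$. Let $\tau$ be the first integer time after $s-e^{\beta h''}$ at which $X$ lies in some $O_v$. Proposition 4.1(b), applied with $h'$, gives $\mathbb P(\tau>s)\le e^{-\beta^2}$.

Suppose that $\tau\le s$ and $X(\tau)\in O_v$. Until $f(X)$ reaches $v+\bar h$, the process remains joined within $\{f<v+\bar h\}$ to a point of value $v$ and depth at least $\bar h$. So $f(X)\ge v$ until then.

By Proposition 4.1(a), with conditional probability at least $\frac12$ this lasts for a time $e^{\beta(\bar h-4\eta)}$. Apply Proposition 4.1(a) again, now from time zero with horizon $e^{\beta(h+\eta)}$. We obtain

$$
\tfrac12e^{\beta(\bar h-4\eta)}\,\mathbb P(\tau\le s,\ X(\tau)\in O_v)\le e^{\beta(h+a-v+2\eta)} .
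$$

Condition on the value of $\tau$, and use $R(h'',\alpha)$ with starting level $v+\eta$. This gives

$$
\mathbb P(f(X(s))\ge u)\le e^{-\beta^2}+\sum_v2e^{\beta(h-\bar h+a-v+6\eta)}\,e^{\beta(v-u+\alpha+2\eta)} .
$$

The level $v$ cancels, and (4.8) follows.

Now fix $h_0>0$. By Lemma 3.2, the finite depths exceeding $h_0$ form a finite list $h_1<\dots<h_N$. Let $h_{N+1}>\max(h_N,h)$. For small $\theta>0$ we have $W_{h_i+\theta}=W_{h_{i+1}}$ for $0\le i\le N$.

Start from $R(h_0+2\theta,h_0+2\theta)$, and apply (4.8) successively with

$$
(h',h'',\bar h,h)=(h_i+\theta,\ h_i+2\theta,\ h_{i+1},\ h_{i+1}+2\theta).
$$

The result is $R(h_{N+1},\,h_0+2(N+2)\theta)$. Let $\theta\to0$, and then $h_0\to0$. □

**Theorem 4.3** *Let $f\in C^2$, and let the schedule satisfy A1 and A2. Assume one of the following:*

*(S) $f\in C^d$;*

*(M) $T$ and $\mu$ are deterministic, and nonincreasing for large $t$.*

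*Then, from every strictly feasible initial point:*

*(i) If $c>D$, then for every $\delta>0$,*

$$
\limsup_{t\to\infty}\frac{\log\mathbb P(f(X(t))\ge f^*+\delta)}{\log t}\le-\frac\delta c .
$$

*(ii) If $c<D$, then $\mathbb P\big(\liminf_{t\to\infty}f(X(t))>f^*\big)>0$.*

*Proof* Put $\beta=(\log t)/c$. The process on $[t/2,4t]$ is the initial part of a $(\beta,\varepsilon)$-run, with $\varepsilon\to0$ as $t\to\infty$. To extend it, use $T=\mu=1/\beta$ after time $4t$ in case (S). In case (M), freeze both parameters at time $4t$. The run is then monotone, because A2 forces $\mu(t)\to0$.

(i) Choose $D<h<c$. Then $W_h$ is the set of global minimizers. By Proposition 4.1(b), except with probability $e^{-\beta^2}$, there is an integer time in $[t/2,t]$ at which $f(X)\le f^*+\eta$. Condition on the first such time and apply Proposition 4.2 with horizon $e^{\beta c}=t$. We get

$$
\mathbb P(f(X(t))\ge f^*+\delta)\le e^{-\beta^2}+e^{\beta(2\eta-\delta)} .
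$$

Since $\eta$ is arbitrary, (i) follows.

(ii) Take $y$ with $v=f(y)>f^*$ and $\operatorname{dep}(y)>c$. Let $\gamma>0$ be smaller than the gaps between distinct values of $f$ on $W_{c/2}$. Choose

$$
c/2<h'<c<h_1<h<\operatorname{dep}(y),\qquad h-h'<\gamma .
$$

Let $G$ be the component of $\{f<v+h\}$ containing $y$. Then $f\ge v$ on $G$. Every point of $W_{h'}\cap G$ has value $v$. Otherwise its value would be at least $v+\gamma$, and its depth at most $h-\gamma<h'$.

Fix $\eta>0$ with $3\eta<h_1-c$ and $\eta<c-h'$, and put $G_0=G\cap\{f\le v+\eta\}$. If $r$ is small, every point of $G\cap\{f<v+h_1\}$ within $r$ of $W_{h'}$ lies in $G_0$.

Suppose that $X$ is in $G_0$ at an integer time in $[2^j,2^{j+1})$, and take $e^{\beta c}=2^j$. By Proposition 4.1(a), $f(X)$ subsequently reaches $v+h_1$ before time $2^{j+2}$ with probability at most $e^{-\beta(h_1-c-3\eta)}$. By Proposition 4.1(b), $X$ comes within $r$ of $W_{h'}$ at an integer time in $[2^{j+1},2^{j+2})$, except with probability $e^{-\beta^2}$.

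Outside these two exceptional events, $X$ stays in $G$ and returns to $G_0$ in the next dyadic interval. The exceptional probabilities have sum less than $\frac12$ over $j\ge j_0$, if $j_0$ is large. Also $\mathbb P(X(2^{j_0})\in G_0)>0$ for large $j_0$, by Lemma 2.2(ii) applied to finitely many segments ending at $y$. So with positive probability $X$ eventually stays in $G$, where $f\ge v>f^*$. □

The exponent in (i) cannot be improved. Suppose that $f^*+\delta<\max f$ and that $x^*$ is the only KKT point in $\{f\le f^*+\delta\}$. Take $y$ with $f(y)$ slightly above $f^*+\delta$. Since $V(y,K)=0$, (3.1) gives $V(y,x^*)=0$, and hence $V(x^*,y)=f(y)-f^*$. As $X(t)\to x^*$ in probability, Lemma 2.2(ii) shows that the limit in (i) exists and equals $-\delta/c$.

**Corollary 4.4** *Let $f\in C^2\cap C^d$ have a unique global minimizer $x^*\ne x^c$. Let the schedule be deterministic and satisfy A1 with $c>D$. Then $X(t)\to x^*$ in probability if and only if $\int_t^{t+1}\mu(s)\,ds\to0$.*

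*Proof* Sufficiency follows from Theorem 4.3. Conversely, suppose that $X(t)\to x^*$ in probability. Taking expectations in (2.1) gives

$$
\int_t^{t+1}\mu(s)\,\mathbb E\psi(X(s))\,ds\to-\langle x^*-x^c,\nabla f(x^*)\rangle .
$$

If $x^*\in\mathcal F_{++}$, the limit is zero, while $\liminf\mathbb E\psi(X(s))\ge\psi(x^*)>0$. If $x^*\notin\mathcal F_{++}$, the limit is finite, while $\mathbb E\psi(X(s))\to\infty$. In both cases A2 follows. □

## 5 A counterexample below $C^d$

We now show that Theorem 4.3 is false when both (S) and (M) are dropped. Small pulses of the barrier can pump the trajectory uphill through a self-similar landscape.

The construction adapts Whitney's function that is not constant on a connected set of critical points [28]. Such functions are known to create chain recurrence in gradient flows [2, 17]. The additional difficulty here is that the perturbation has only one direction and one sign.

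**Theorem 5.1** *Let $d\ge3$ and $0<\alpha<1$. There are $\delta>0$ and $f\in C^{d-1,\alpha}(\mathbb R^n)$, with a unique global minimizer on $\mathcal F_+$, such that the following holds. For every $c>D$, with $T(t)=c/\log(2+t)$, and every strictly feasible initial point, there is a deterministic $\mu(t)\ge T(t)$ with $\mu(t)\to0$ and*

$$
\limsup_{t\to\infty}\mathbb P\big(f(X(t))\ge f^*+\delta\big)=1 .
$$

*Proof* Choose $x^*\in\mathcal F_{++}\setminus\{x^c\}$. Put $v_0=P(x^*)^{-1}\ne0$ and $\mathbf e=v_0/|v_0|$. Identify $\ker A$ with $\mathbb R^d$, and let $\mathbb B$ be its closed unit ball.

*Step 1: the template.* Put $s=d-1+\alpha<d$. For small $r$, the interior of $\mathbb B$ contains $N>4r^{-s}$ disjoint closed balls $S_i\mathbb B$, where $S_i\xi=z_i+r\xi$ and $z_1=0$. Put $\varrho=r^s$ and $a_i=(i-1)\varrho/2$.

Let $F_0$ be smooth, positive and constant outside $2\mathbb B$, with

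$$
F_0(\xi)=1-\langle\mathbf e,\xi+\mathbf e\rangle\ \text{ near }-\mathbf e,\qquad F_0(\xi)=2-\langle\mathbf e,\xi-\mathbf e\rangle\ \text{ near }\mathbf e .
$$

We construct a smooth positive function $F_1$ that equals $F_0$ near $\mathbb R^d\setminus\operatorname{int}\mathbb B$, and equals $a_i+\varrho F_0\circ S_i^{-1}$ near $S_i\mathbb B$.

Since $d\ge3$, there are disjoint smooth embedded arcs with the following endpoints. Their interiors lie in $\operatorname{int}\mathbb B\setminus\bigcup_iS_i\mathbb B$, and near both ends they are straight with direction $\mathbf e$.

| From | To | $F_1$ at the start | $F_1$ at the end |
|---|---|---|---|
| $-\mathbf e$ | $S_1(-\mathbf e)$ | $1$ | $\varrho$ |
| $S_i\mathbf e$, $i<N$ | $S_{i+1}(-\mathbf e)$ | $a_i+2\varrho$ | $a_i+3\varrho/2$ |
| $S_N\mathbf e$ | $\mathbf e$ | $(N+3)\varrho/2$ | $2$ |

In each row the value decreases. On a thin tube around each arc we may therefore put

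$$
F_1=p(\tau)+\Lambda\kappa(\tau)|\nu|^2 .
$$

Here $\tau$ is arclength along the slightly prolonged arc, and $\nu$ is the normal displacement. The function $p$ is positive, has $p'<0$, and agrees with the prescribed affine functions near the ends. The function $\kappa\ge0$ is a nonzero bump supported in the middle of the arc. A partition of unity completes the definition of $F_1$.

Each arc is an orbit of $-\nabla F_1$, traversed in finite time. The linearized flow along it multiplies the length of the normal component by $\exp(-2\Lambda\int\kappa\,dt)$. Choose $\Lambda$ so that this factor is less than $r/4$. Consider the hitting map to the hyperplane normal to the arc at its end. Its derivative has norm less than $r/4$, so for all small $\epsilon>0$:

(∗) A gradient trajectory that starts within $\epsilon$ of the beginning of an arc passes within $r\epsilon/2$ of its end, and it stays in $2\mathbb B$ until then.

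*Step 2: the objective.* Let $\Theta=F_1-F_0\in C_c^\infty(\operatorname{int}\mathbb B)$. For a word $\omega=i_1\dots i_j$ put $S_\omega=S_{i_1}\circ\dots\circ S_{i_j}$. Define

$$
F=F_0+\sum_{j\ge0}\varrho^j\sum_{|\omega|=j}\Theta\circ S_\omega^{-1} .
$$

The summands of generation $j$ have disjoint supports, so that generation has $C^k$ norm $O(r^{j(s-k)})$. Since

$$
\sum_j\min\big(r^{j\alpha},\,r^{j(\alpha-1)}|\xi-\xi'|\big)\le C|\xi-\xi'|^\alpha,
$$

we get $F\in C^{d-1,\alpha}$.

The function $F$ equals $F_1$ near the complement of the open balls $\operatorname{int}S_i\mathbb B$. So (∗) holds for $F$. For small $\epsilon$ we also have $F>1$ within $\epsilon$ of $\mathbf e$, and

$$
F\circ S_i=a_i+\varrho F\quad\text{on }(1+\epsilon)\mathbb B . \tag{5.1}
$$

By (5.1), $F(0)=0$ and the minimum of $F$ cannot be negative. A zero $\xi$ of $F$ must lie in $S_1\mathbb B$, and then $\xi/r$ is also a zero. Hence $0$ is the only zero.

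Put $f(x)=\lambda^2F(P(x-x^*)/\lambda)$ and $\delta=\lambda^2$. Here $\lambda>0$ is so small that $x^*+3\lambda\mathbb B\subset\mathcal F_{++}$ and that

$$
v(\xi)=P(x^*+\lambda\xi)^{-1}/|v_0|
$$

satisfies $|v-\mathbf e|\le\epsilon/8$ on $2\mathbb B$. Then $f^*=0$, and $x^*$ is the unique global minimizer on $\mathcal F_+$. In the variable $\xi=(x-x^*)/\lambda$, equation (1.2) without noise reads

$$
\dot\xi=-\nabla F(\xi)+u(t)v(\xi),\qquad u=\mu|v_0|/\lambda . \tag{5.2}
$$

*Step 3: climbing with small controls.* Call a point an *entrance* of $\omega$ if its distance to $S_\omega(-\mathbf e)$ is less than $r^{|\omega|}\epsilon/2$. Call it an *exit* of $\omega$ if its distance to $S_\omega\mathbf e$ is less than $r^{|\omega|}\epsilon$. By (∗) and (5.1), the flow with $u=0$ makes each of the following moves in finite time:

- from an entrance of $\omega$ to an entrance of $\omega1$;
- from an exit of $\omega i$ to an entrance of $\omega(i+1)$, for $i<N$;
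- from an exit of $\omega N$ to an exit of $\omega$.

Fix $j$, and put $u_j=8\|\nabla F\|_\infty r^{j(s-1)}/\epsilon$. If $|\omega|=j$, then (5.1) gives $|\nabla F|\le\epsilon u_j/8$ on $S_\omega((1+\epsilon)\mathbb B)$. With $u=u_j$, the velocity on this ball differs from $u_j\mathbf e$ by at most $\epsilon u_j/4$.

A pulse of height $u_j$ and duration $2r^j/u_j$ therefore carries any entrance of $\omega$ across the ball to an exit of $\omega$. A pulse of half that duration carries $0$ to an exit of the word $1\dots1$ of length $j$.

By downward induction on $|\omega|\le j$, any entrance of $\omega$ can be steered to an exit of $\omega$ with a control taking the values $0$ and $u_j$. The same is then true of any exit of $\omega1$, when $|\omega|<j$. Hence $0$ can be steered, in finite time, to an exit of the empty word. There $F>1$.

In the original variables we have obtained step functions $\mu_j\ge0$, supported on bounded intervals $[0,s_j]$, with $\sup\mu_j\to0$. With barrier parameter $\mu_j$, the noiseless trajectory from $x^*$ stays in $x^*+2\lambda\mathbb B$ and ends in $\{f>\delta\}$.

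*Step 4: the schedule.* Put

$$
\mu(t)=T(t)+\sum_{j\ge1}\mu_j(t-t_j),
$$

where the times $t_j$ are chosen inductively. The schedule that contains only the first $j-1$ terms of the sum satisfies (M). For that schedule, Theorem 4.3 gives $X(t)\to x^*$ in probability.

Now add the $j$th term. As $t_j\to\infty$, the initial error, the noise and the extra drift $TPX^{-1}$ on $[t_j,t_j+s_j]$ all tend to zero in probability, up to the exit from $x^*+3\lambda\mathbb B$. By Gronwall's inequality we can choose $t_j>t_{j-1}+s_{j-1}+1$ such that

$$
\mathbb P\big(f(X(t_j+s_j))>\delta\big)\ge1-1/j .
$$

Later terms do not change this probability. Since $\sup\mu_j\to0$, we have $\mu(t)\to0$. □

## 6 Conclusions

The barrier and the noise in the projected SDE can be removed together, provided that $\mu\ge T$. Under A1 and A2, and for $C^d$ objectives, every non-anticipating rule has the same critical cooling constant $D$ and obeys the same bound $t^{-\delta/c+o(1)}$ above it. This covers all $C^2$ objectives when $d\le2$. In higher dimensions, deterministic nonincreasing schedules still succeed for all $C^2$ objectives, while oscillating ones can fail at every Hölder order between $2$ and $d$.

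We have not treated the boundary case $c=D$, the division of the limiting mass among several global minimizers, or time discretization. It also remains open whether adaptive nonincreasing rules succeed for all $C^2$ objectives.

## Appendix

*Proof of Lemma 3.3.* We recall Morse's argument, which is an induction on $k+l$. If $k=0$ or $l=0$, take $\chi$ to be the identity.

Otherwise, let $Z_1$ be the set of points of $Z$ at which every $C^l$ function vanishing on $Z$ has zero gradient. Decompose $Z_1$ by the case $(k,l-1)$. If $G\in C^l$ vanishes on $Z$, its partial derivatives are $C^{l-1}$ and vanish on $Z_1$. Hence $\nabla(G\circ\chi)(\xi')=o(|\xi'-\xi|^{l-1})$. Since $G(\chi(\xi))=0$, integration along the segment $[\xi,\xi']$ gives the required estimate.

Near a point of $Z\setminus Z_1$, the implicit function theorem places $Z$ in the image of a $C^l$ map from an open subset of $\mathbb R^{k-1}$ into $O$. Apply the case $(k-1,l)$ to the preimage of $Z$, and compose the maps. Countably many such neighborhoods cover $Z\setminus Z_1$. □
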